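# A Sharp Edge-Isoperimetric Inequality for Constant-Weight Words and the Kleitman–West Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kleitman–West problem asks for the largest number of pairs at Hamming distance two among $m$ binary words of length $n$ and weight $k$. Let $1\le k\le n/2$, and write $m=\binom{n-k+y}{n-k}$ with a real $y\in[0,k]$. This paper proves that there are at most $\frac12(n-k)ym$ such pairs, and it determines the cases of equality. In particular, for all $n\ge 2k$, the words having ones in a prescribed set of positions form an optimal set of their cardinality. A lexicographic construction achieves the bound with $y-3$ in place of $y$. This solves the problem asymptotically, uniformly in $k$, whenever $m$ is superpolynomial in $n$. Consequences include sharp inequalities for influences under a weight constraint and for codegrees in uniform hypergraphs. The exact maximum for a general cardinality is not determined.

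## I. Introduction

A set of $m$ binary words contains at most $\frac12 m\log_2 m$ pairs at Hamming distance one. This classical inequality follows from Han's inequality, and it is attained by subcubes of every dimension. Sason [1] extended the entropy argument to pairs at distance at most $\tau$. His motivation came from constrained coding, where these pairs are the edges of a confusion graph, and his bounds can be refined when more is known about the set of admissible words.

One of the most basic constraints is that all the words have the same weight. The smallest possible distance is then two, and the confusion graph for $\tau=2$ is an induced subgraph of the Johnson graph. Maximizing its number of edges, for a given number of vertices, is the *Kleitman–West problem*.

Ahlswede and Katona [2] solved this problem for weight two. A conjecture of Kleitman on the general solution was disproved by Ahlswede and Cai [3]. Harper [4] studied a continuous relaxation, and spectral bounds are surveyed in [5]. For a fixed weight and a large length, Das, Gan and Sudakov [6] obtained exact results at certain cardinalities, and Zeng [7] recently found the asymptotic maximum at all cardinalities. For growing weights, the bounds of Rashtchian and Raynaud [8] and of Kirshner and Samorodnitsky [9] leave a constant-factor gap.

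The natural counterparts of subcubes under a weight constraint are the *stars*, obtained by forcing some of the coordinates to be ones. This paper proves a counterpart of the bound $\frac12m\log_2m$ that is attained by every star, whenever the weight is at most half the length. Larger weights are covered by complementing the words. For every cardinality, the resulting bound on the average degree is within $3(n-k)$ of the optimum.

The proof is an induction which splits a shifted set according to its first and last coordinates. The difficulty lies with sets in which both coordinates are nonconstant. It is resolved by an inequality relating their two marginals to the average degree, which shows that one of two possible splittings always suffices.

Section II contains notation and preliminary facts. Section III states the main results and compares them with earlier work, and Section IV proves them. Section V applies them to influences and codegrees. Two analytic lemmas are proved in the appendices.

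## II. Preliminaries and Notation

The following notation is used.

- $\mathcal W(k,\ell)$ is the set of binary words with $k$ ones and $\ell$ zeros. Their length is $n=k+\ell$.
- Two words of $\mathcal W(k,\ell)$ are *adjacent* if their Hamming distance is two. The resulting *Johnson graph* is connected and $k\ell$-regular.
- For $\mathcal A\subseteq\mathcal W(k,\ell)$, the number of edges inside $\mathcal A$ is $e(\mathcal A)$, and $\partial\mathcal A$ is the set of edges with exactly one end in $\mathcal A$. Thus
$$|\partial\mathcal A|=k\ell|\mathcal A|-2e(\mathcal A). \tag{1}$$
- $E_{n,k}(m)$ is the maximum of $e(\mathcal A)$ over the $m$-element subsets of $\mathcal W(k,n-k)$.
- $\operatorname{inv}(x)$ is the number of pairs $i<j$ with $(x_i,x_j)=(0,1)$.
- For an integer $\ell\ge1$ and a real $y\ge-1$,
$$B_\ell(y)\triangleq\binom{\ell+y}{\ell}=\prod_{j=1}^{\ell}\Bigl(1+\frac yj\Bigr).$$
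This is an increasing bijection from $[-1,\infty)$ onto $[0,\infty)$. Its inverse is denoted by $Y_\ell$.

**Definition 1 (Stars).** A *subcube* of $\mathcal W(k,\ell)$ consists of all its words with prescribed values in a given set of positions. For $0\le s\le k$, an *$s$-star* is a subcube in which $s$ positions are prescribed, all of them to be ones. A *co-star* of $\mathcal W(\ell,\ell)$ is obtained by complementing every word of a star.

An $s$-star is a copy of $\mathcal W(k-s,\ell)$. It has $B_\ell(k-s)$ words, each with $\ell(k-s)$ neighbors in the star.

**Lemma 1.** The following holds.

a) For $\ell\ge2$ and $y\ge0$,
$$B_\ell(y-1)=\frac{y}{\ell+y}B_\ell(y),\qquad B_{\ell-1}(y)=\frac{\ell}{\ell+y}B_\ell(y).$$

b) For $\ell\ge1$, the function $m\mapsto mY_\ell(m)$ is strictly convex on $[0,\infty)$.

c) For $\ell\ge2$ and $0\le y\le\ell-1$, we have $B_\ell(y)\le B_{\ell-1}\bigl(\frac{\ell y}{\ell-1}\bigr)$. The inequality is strict if $0<y<\ell-1$.

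*Proof.* Item a) is immediate. The derivative in Item b), at $m=B_\ell(y)>0$, is $y+\bigl(\sum_{j=1}^\ell\frac1{y+j}\bigr)^{-1}$, which strictly increases with $y$.

For Item c), let $s=y/(\ell-1)$. Since $\ell+(j-1)s-(y+j)=(\ell-j)(1-s)$,
$$\frac{B_{\ell-1}(y+s)}{B_{\ell-1}(y)}=\prod_{j=1}^{\ell-1}\Bigl(1+\frac s{y+j}\Bigr)\ge\prod_{j=1}^{\ell-1}\frac{\ell+js}{\ell+(j-1)s}=1+\frac y\ell .$$
The inequality is strict for $0<s<1$, and Item a) completes the proof. ∎

**Definition 2 (Shifting).** For $i<j$, the shift $S_{ij}$ replaces each $x\in\mathcal A$ having $(x_i,x_j)=(0,1)$ by the word with these two entries interchanged, unless that word already belongs to $\mathcal A$. A set is *shifted* if it is fixed by all the shifts.

A nontrivial shift decreases $\sum_{x\in\mathcal A}\operatorname{inv}(x)$, so every set becomes shifted after finitely many shifts. The next lemma collects standard facts. The edge count in Item c) goes back to [3]; see also [8].

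**Lemma 2.** Let $\mathcal A\subseteq\mathcal W(k,\ell)$.

a) $e(S_{ij}\mathcal A)\ge e(\mathcal A)$.

b) If equality holds in Item a) and $S_{ij}\mathcal A$ is a subcube, then $\mathcal A$ is either this subcube or its image under interchanging positions $i$ and $j$.

c) If $\mathcal A$ is shifted, then $e(\mathcal A)=\sum_{x\in\mathcal A}\operatorname{inv}(x)$, and $|\{x\in\mathcal A:x_i=1\}|$ is nonincreasing in $i$.

*Proof.* Let $\mathcal P$ and $\mathcal Q$ consist of the words of $\mathcal A$ with $(x_i,x_j)=(1,0)$ and $(0,1)$, respectively, with these two positions deleted. The shift replaces $(\mathcal P,\mathcal Q)$ by $(\mathcal P\cup\mathcal Q,\mathcal P\cap\mathcal Q)$.

The number of edges between the two parts remains $|\mathcal P\cap\mathcal Q|$. The number of edges meeting a word with $x_i=x_j$ is also unchanged, since its dependence on $\mathcal P$ and $\mathcal Q$ is only through the sum of their indicators. The total change is therefore
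$$e(\mathcal P\cup\mathcal Q)+e(\mathcal P\cap\mathcal Q)-e(\mathcal P)-e(\mathcal Q),$$
which counts the edges between $\mathcal P\setminus\mathcal Q$ and $\mathcal Q\setminus\mathcal P$. This proves Item a).

In Item b), if neither position is prescribed in the subcube, then $\mathcal P=\mathcal Q$ and the shift is trivial. Otherwise, $\mathcal P\cap\mathcal Q=\varnothing$, and $\mathcal P\cup\mathcal Q$ is empty or a subcube, hence connected. There are no edges between $\mathcal P$ and $\mathcal Q$, so one of them is empty, as required.

For Item c), assign each edge to the end that has the pattern $(0,1)$ in the two positions where the ends differ. In a shifted set, $x$ receives exactly $\operatorname{inv}(x)$ edges. The last assertion holds because $\mathcal Q\subseteq\mathcal P$ for all $i<j$. ∎

## III. Inequalities for Constant-Weight Words

### A. Main Results

**Theorem 1.** Let $1\le k\le\ell$, and let $\mathcal A\subseteq\mathcal W(k,\ell)$ be nonempty. Define the real number $y\in[0,k]$ by $|\mathcal A|=\binom{\ell+y}{\ell}$. Then
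$$e(\mathcal A)\le\tfrac12\,\ell\,y\,|\mathcal A|, \tag{2}$$
or, equivalently,
$$|\partial\mathcal A|\ge\ell\,(k-y)\,|\mathcal A|. \tag{3}$$
Equality holds if and only if $\mathcal A$ is a star, or $k=\ell$ and $\mathcal A$ is a co-star.

*Proof.* See Section IV-C. ∎

Integer values of $y$ give the following exact solutions of the Kleitman–West problem.

**Corollary 1.** For all integers $k\ge1$, $n\ge2k$ and $0\le s\le k$,
$$E_{n,k}\left(\binom{n-s}{k-s}\right)=\frac{(n-k)(k-s)}2\binom{n-s}{k-s}.$$
The maximizers are the $s$-stars, together with the corresponding co-stars if $n=2k$.

The next theorem shows that little is lost at the other cardinalities.

**Theorem 2.** Let $1\le k\le\ell$, $n=k+\ell$, $1\le m\le\binom nk$ and $y=Y_\ell(m)$. Let $\mathcal L$ consist of the $m$ lexicographically largest words of $\mathcal W(k,\ell)$. Then
$$\tfrac12\ell m(y-3)<e(\mathcal L)\le E_{n,k}(m)\le\tfrac12\ell my. \tag{4}$$
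Consequently, for $m\ge2$,
$$1-\frac{3\ln n}{\ln m}\le\frac{2E_{n,k}(m)}{\ell my}\le1. \tag{5}$$
In particular, if $\ln m/\ln n\to\infty$, then $E_{n,k}(m)=(1+o(1))\frac12\ell my$ and $\mathcal L$ is asymptotically optimal, uniformly in $k\le n/2$.

*Proof.* See Section IV-D. ∎

### B. Connections to Results in the Literature

**Remark 1.** For constant-weight words, Theorem 2 of [1] gives $e(\mathcal A)\le\frac12(n-1)|\mathcal A|\log_2|\mathcal A|$. This exceeds the bound (2) by a factor $4+o(1)$ for the set of all balanced words. It exceeds it by a factor $(1+o(1))\log_2n$ for stars with a fixed $y\ge1$.

**Remark 2.** The spectral bound (see [5]) reads $|\partial\mathcal A|\ge n|\mathcal A|\bigl(1-|\mathcal A|/\binom nk\bigr)$. It proves the optimality of $1$-stars. It never yields more than $n$ boundary edges per word, whereas an $s$-star has $s(n-k)$.

**Remark 3.** Theorem 5 of [8] is shown there to be sharp within a factor $2+o(1)$ at the cardinalities of stars when $k=o(n)$. Corollary 1.7 of [9] gives another bound that is sharp within a constant factor. Corollary 1 removes the loss at these cardinalities for all $n\ge2k$.

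**Remark 4.** Theorem 2 complements [7], where $k$ is fixed and $m$ is therefore polynomial in $n$. For a bounded noninteger $y$, the bound (2) need not be asymptotically tight, so Theorem 2 does not contain the result of [7].

**Remark 5.** The parametrization by a real binomial coefficient is that of Lovász's version of the Kruskal–Katona theorem. Combining shifting with Pascal's identity is the idea of Frankl's proof of that theorem [10], and Case 1 in Section IV-C follows this pattern. That induction does not close by itself here, since deleting a zero coordinate may violate the condition $k\le\ell$. Case 2 supplies the missing step.

## IV. Proofs

### A. The Two Extreme Marginals

Let $\mathcal A\subseteq\mathcal W(\ell,\ell)$ be nonempty and shifted, and let $X$ be uniform on $\mathcal A$. Define
$$t\triangleq\frac{2e(\mathcal A)}{\ell^2|\mathcal A|},\qquad\beta\triangleq\frac t{1+t},\qquad p\triangleq\Pr[X_{2\ell}=1],\qquad q\triangleq\Pr[X_1=0]. \tag{6}$$

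**Lemma 3.** If $t<1$, then
$$(1+t)(p+q)-t\le4pq,\qquad p+q\le t,\qquad\max\{p,q\}\le\beta. \tag{7}$$
If also $(p,q)=(\beta,0)$, then $\ell t$ is an integer and $\mathcal A$ is contained in an $(\ell-\ell t)$-star.

*Proof.* The marginals $\pi_i=\Pr[X_i=1]$ are nonincreasing, from $1-q$ to $p$, and their average is $\frac12$. In particular, $p,q\le\frac12$.

Every word satisfies $\sum_{i<j}(x_i-x_j)=\ell^2-2\operatorname{inv}(x)$. With $N(u)=|\{i:\pi_i>u\}|$, Lemma 2c therefore gives
$$\ell^2(1-t)=\sum_{i<j}(\pi_i-\pi_j)=\int_p^{1-q}N(u)\bigl(2\ell-N(u)\bigr)\,du .$$
The left side is positive, so $p+q<1$. The integrals of $N$ and $2\ell-N$ over $[p,1-q]$ are $\ell(1-2p)$ and $\ell(1-2q)$. Jensen's inequality for $v\mapsto v(2\ell-v)$ now yields
$$1-t\le\frac{(1-2p)(1-2q)}{1-p-q}. \tag{8}$$

Rearranging (8) gives the first inequality in (7). The second follows from $(1-2p)(1-2q)\le(1-p-q)^2$. Since $(1-2q)(1-p)\le1-p-q$, inequality (8) also gives $1-t\le\frac{1-2p}{1-p}$, that is, $p\le\beta$. The bound on $q$ is symmetric.

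If $(p,q)=(\beta,0)$, then (8) is an equality. Hence $N$ is constant on $(\beta,1)$, and every $\pi_i$ equals $\beta$ or $1$. As $\sum_i(1-\pi_i)=\ell$, exactly $\ell(1+t)$ marginals equal $\beta$. The other $\ell-\ell t$ equal $1$. ∎

### B. Two Analytic Inequalities

Fix an integer $\ell\ge2$ and a real $t\in(0,1)$. In this subsection and in the appendices, let
$$y=\ell t,\qquad M=B_\ell(y),\qquad\beta=\frac t{1+t},\qquad L=\ln\frac1\beta .$$
For $c\in[0,1]$, define
$$\delta(c)\triangleq y-Y_\ell(cM),\qquad\varphi(c)\triangleq c\,\delta(c).$$
The two splittings used below correspond to the functions
$$F(c)\triangleq\varphi(1-c)+\varphi(c)-2c$$
and, for $c_1,c_2\ge0$ with $r=c_1+c_2\le1$,
$$G(c_1,c_2)\triangleq(1-r)\Bigl[y-\frac{\ell-1}{\ell}\,Y_{\ell-1}\bigl((1-r)M\bigr)\Bigr]+\varphi(c_1)+\varphi(c_2)-2r .$$

Both functions are strictly concave by Lemma 1b. Lemma 1a gives $\delta(\beta)=1$ and $Y_{\ell-1}((1-\beta)M)=y$, so
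$$F(0)=0,\qquad G(\beta,0)=G(0,\beta)=0. \tag{9}$$
By Lemma 1c,
$$G(0,0)\ge0\ \text{ if }y\le\ell-1,\qquad G(0,0)>0\ \text{ if }y<\ell-1. \tag{10}$$

**Lemma 4.** If $t\ge\frac5{12}$ and $y\ge\frac32$, then $F(t/2)>0$.

*Proof.* See Appendix A. ∎

**Lemma 5.** Let $t\le\frac5{12}$, $\ell\ge4$ and $y\ge1$. If $c_1,c_2\in[0,\beta]$ and $r=c_1+c_2$ satisfy
$$\beta<r\le t,\qquad(1+t)r-t\le4c_1c_2,$$
then $G(c_1,c_2)>0$.

*Proof.* See Appendix B. ∎

### C. Proof of Theorem 1

Prefixing $\ell-k$ ones to every word embeds $\mathcal W(k,\ell)$ in $\mathcal W(\ell,\ell)$ as an induced subgraph. For (2), it therefore suffices to show that
$$2e(\mathcal A)\le\ell\,|\mathcal A|\,Y_\ell(|\mathcal A|),\qquad\mathcal A\subseteq\mathcal W(\ell,\ell). \tag{11}$$
We use induction on $\ell$ and, for a given $\ell$, on $m=|\mathcal A|$. The case $m=0$ is trivial. For $\ell=1$, every nonempty set is a star and equality holds. Let $\ell\ge2$ and $m\ge1$. By Lemma 2a, we may assume that $\mathcal A$ is shifted.

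Define $t,\beta,p,q$ by (6). In this proof, $y$ is defined through the *average degree*, as $y=\ell t$, and $M=B_\ell(y)$. Inequality (11) then says that $m\ge M$. We prove the following stronger claim:

> If $m\le M$, then $m=M$ and $\mathcal A$ is a star or a co-star.

If $t=0$, then $M=1$ and $\mathcal A$ is a single word, which is a star. If $t=1$, then $\mathcal A=\mathcal W(\ell,\ell)$ by connectivity. Assume that $0<t<1$.

Reversing and complementing all the words preserves shiftedness and interchanges $p$ and $q$. We may thus assume that $q\le p$. By Lemma 3,
$$q\le t/2<\beta. \tag{12}$$

**The two splittings.** Partition $\mathcal A$ into
$$\mathcal C=\{x\in\mathcal A:x_1=0\},\qquad\mathcal R=\{x\in\mathcal A:x_1=x_{2\ell}=1\},\qquad\mathcal A_0=\mathcal A\setminus(\mathcal C\cup\mathcal R).$$
Then $|\mathcal C|=qm$ and $|\mathcal R|=p'm$ for some $p'\le p$. The set $\mathcal A_0$ is nonempty, because $p'+q\le t<1$.

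In the Johnson graph, each word of $\mathcal C$ has $\ell$ neighbors beginning with a one, and each word of $\mathcal R$ has $\ell$ neighbors ending with a zero. Hence
$$e(\mathcal A)\le e(\mathcal A\setminus\mathcal C)+e(\mathcal C)+\ell|\mathcal C|, \tag{13}$$
$$e(\mathcal A)\le e(\mathcal A_0)+e(\mathcal R)+e(\mathcal C)+\ell|\mathcal R|+\ell|\mathcal C|. \tag{14}$$

By the induction on $m$ and the assumption $m\le M$, a proper subset $\mathcal B\subset\mathcal A$ of cardinality $cm$ satisfies
$$2e(\mathcal B)\le\ell cm\,Y_\ell(cM)=\ell m\bigl(cy-\varphi(c)\bigr).$$
Deleting the first and last coordinates embeds $\mathcal A_0$ in $\mathcal W(\ell-1,\ell-1)$. With $r=p'+q$, the induction on $\ell$ gives
$$2e(\mathcal A_0)\le(\ell-1)(1-r)m\,Y_{\ell-1}\bigl((1-r)M\bigr),$$
with strict inequality if $m<M$. Substituting these bounds and $2e(\mathcal A)=\ell my$ into (13) and (14), we obtain
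$$F(q)\le0\quad\text{if }q>0, \tag{15}$$
$$G(p',q)\le0,\quad\text{with strict inequality if }m<M. \tag{16}$$

**Case 1: $q=0$.** Every word of $\mathcal A$ begins with a one. Hence $p'=p$, all the degrees in $\mathcal A$ are at most $\ell(\ell-1)$, and $y\le\ell-1$.

If $p=0$, then $\mathcal A=\mathcal A_0$ has degrees at most $(\ell-1)^2$. Thus $y<\ell-1$, and (10) contradicts (16). If $0<p<\beta$, then (9), (10) and strict concavity give $G(p,0)>0$, which is again a contradiction.

By (7), it follows that $p=\beta$. Now (9) and (16) force $m=M$. By Lemma 3, $\mathcal A$ is contained in a star of cardinality $M$, so it is that star.

**Case 2: $q>0$.** We show that this case is impossible.

Since $p\ge q>0$ and $\mathcal A$ is shifted, it contains all the $\ell+1$ words beginning with $\ell-1$ ones. It likewise contains all the $\ell+1$ words ending with $\ell-1$ zeros. These two sets share two words, so $M\ge m\ge2\ell>B_\ell(1)$. Hence $y>1$.

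For $\ell\in\{2,3\}$ we need a little more. If $m=2\ell$, then Lemma 2c gives $e(\mathcal A)=\ell^2+\ell-1$, whence $y\le\frac54$. This contradicts $m\le M$, since $B_2(\frac54)<4$ and $B_3(\frac54)<6$. Thus $M\ge2\ell+1$. As $B_2(\frac32)<5$ and $B_3(\frac32)<7$, we conclude that
$$\ell\in\{2,3\}\quad\Longrightarrow\quad y>\tfrac32\ \text{ and }\ t>\tfrac12. \tag{17}$$

Suppose first that $t\ge\frac5{12}$. Then $y\ge\frac32$, by (17) if $\ell\le3$ and by $y=\ell t$ otherwise. Lemma 4, the concavity of $F$ and $F(0)=0$ show that $F>0$ on $(0,t/2]$. By (12), this contradicts (15).

Suppose next that $t<\frac5{12}$. Then $\ell\ge4$ by (17), and $y<\ell-1$.

- If $r\le\beta$, the point $(p',q)$ lies in the triangle with vertices $(0,0)$, $(\beta,0)$ and $(0,\beta)$. It is not a vertex, since $0<q<\beta$. Hence $G(p',q)>0$ by (9), (10) and strict concavity.
- If $r>\beta$, note that $4q\le1+t$ by (12). The inequalities (7) therefore remain valid when $p$ is decreased to $p'$, and Lemma 5 gives $G(p',q)>0$.

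Both alternatives contradict (16). This proves the claim and completes the induction. The equivalence of (2) and (3) follows from (1).

**Equality.** Stars and co-stars attain equality in (11). Conversely, let a nonempty set attain equality. By Lemma 2a and (11), every shift preserves its number of edges. By the claim, the shifted set that is eventually reached is a star or a co-star. Undoing the shifts one at a time by Lemma 2b shows that the original set is also a star or a co-star.

Finally, a co-star with more than one word has no coordinate that is identically one. It therefore cannot lie in the embedded copy of $\mathcal W(k,\ell)$ when $k<\ell$. ∎

### D. Proof of Theorem 2

The upper bound in (4) is Theorem 1. For the lower bound, define
$$P(i,\ell)\triangleq\ell\sum_{a=1}^{i}\binom{\ell+a}{a}.$$
We claim that, for all integers $0\le i\le j$ and $\ell\ge0$, every set $\mathcal L$ of lexicographically largest words of $\mathcal W(j,\ell)$ satisfies
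$$\sum_{x\in\mathcal L}\bigl(\ell i-2\operatorname{inv}(x)\bigr)\le P(i,\ell). \tag{18}$$

The proof is by induction on $i+j+\ell$, the cases $i=0$ and $\ell=0$ being trivial. If $i=j$, use the claim for $(i-1,j,\ell)$ together with $|\mathcal L|\le\binom{\ell+i}{i}$.

Let $i<j$. If every word of $\mathcal L$ begins with a one, delete that coordinate and use the claim for $(i,j-1,\ell)$. Otherwise, $\mathcal L$ contains all the words beginning with a one. Their average value of $2\operatorname{inv}$ is $\ell(j-1)\ge\ell i$, so their total contribution to (18) is nonpositive.

The remaining words are $0x'$, where $x'$ ranges over a set of lexicographically largest words of $\mathcal W(j,\ell-1)$. Since $\operatorname{inv}(0x')=j+\operatorname{inv}(x')$,
$$\ell i-2\operatorname{inv}(0x')\le(\ell-1)i-2\operatorname{inv}(x').$$
These words contribute at most $P(i,\ell-1)\le P(i,\ell)$, which proves (18).

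Now take $j=k$ and $i=\lfloor y\rfloor\le\ell$. Each summand of $P(i,\ell)$ is at least twice the preceding one, so $P(i,\ell)\le2\ell B_\ell(i)\le2\ell m$. The set $\mathcal L$ is shifted, so Lemma 2c and (18) give
$$2e(\mathcal L)\ge\ell m(\lfloor y\rfloor-2)>\ell m(y-3).$$

If $y\ge1$, the concavity of $\ln B_\ell$ gives $\ln m\le y\ln(\ell+1)\le y\ln n$, and (5) follows from (4). If $y<1$, then $m<n$ and the left side of (5) is negative. ∎

## V. Influences and Codegrees

### A. Influences under a Weight Constraint

Edge bounds in the hypercube translate into lower bounds on influences [1, Section V]. Under a weight constraint, bit flips are replaced by transpositions.

Let $X$ be uniform on $\mathcal W(k,n-k)$, and let $X^{(i,j)}$ be obtained by interchanging its entries in positions $i$ and $j$. The total influence of a set $\mathcal A$ is
$$I(\mathcal A)\triangleq\frac1n\sum_{i<j}\Pr\Bigl[\mathbb 1\{X\in\mathcal A\}\ne\mathbb 1\{X^{(i,j)}\in\mathcal A\}\Bigr]=\frac{2|\partial\mathcal A|}{n\binom nk}.$$

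**Corollary 2.** Let $1\le k\le n/2$ and $1\le m\le\binom nk$. Put $\mu=m/\binom nk$ and $s=k-Y_{n-k}(m)$. Then
$$2\Bigl(1-\frac kn\Bigr)\mu s\le\min_{|\mathcal A|=m}I(\mathcal A)<2\Bigl(1-\frac kn\Bigr)\mu(s+3). \tag{19}$$
If $n\to\infty$ with $k/n\to\alpha\in(0,\frac12]$, $\mu\to0$ and $\ln(1/\mu)=o(n)$, then
$$\min_{|\mathcal A|=m}I(\mathcal A)=(1+o(1))\,\frac{2(1-\alpha)}{\ln(1/\alpha)}\;\mu\ln\frac1\mu. \tag{20}$$

*Proof.* Inequality (19) follows from (1) and (4). Next,
$$\ln\frac1\mu=\int_{k-s}^{k}\ \sum_{j=1}^{n-k}\frac1{u+j}\,du .$$
The integrand is at least $\frac12$, so $s=o(n)$. The integrand therefore tends to $\ln(1/\alpha)$ uniformly on the interval of integration. Hence $s=(1+o(1))\ln(1/\mu)/\ln(1/\alpha)\to\infty$, and (20) follows from (19). ∎

The order of magnitude of the lower bound in (20) follows from the logarithmic Sobolev inequality of Lee and Yau [11]. Corollary 2 identifies the constant.

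### B. Codegrees in Uniform Hypergraphs

Regard $\mathcal A$ as a family of $k$-subsets of $\{1,\dots,n\}$. For a $(k-1)$-subset $T$, let $d(T)$ be the number of members of $\mathcal A$ containing $T$.

**Corollary 3.** Under the assumptions of Theorem 1, for every real $\gamma\ge2$,
$$\sum_{|T|=k-1}d(T)^\gamma\le|\mathcal A|\bigl(k-y+y(\ell+1)^{\gamma-1}\bigr).$$
Equality holds for every star.

*Proof.* Double counting gives $\sum_Td(T)=k|\mathcal A|$ and $\sum_Td(T)(d(T)-1)=2e(\mathcal A)$. By convexity,
$$d^{\gamma-1}\le1+\frac{(\ell+1)^{\gamma-1}-1}{\ell}\,(d-1),\qquad1\le d\le\ell+1.$$
Multiply by $d=d(T)$, sum over $T$, and apply (2). In a star, every nonzero codegree is $1$ or $\ell+1$, which gives equality. ∎

**Remark 6.** Let $1\le s<k$ and $n\ge(s+1)(k-s+1)$. By Wilson's theorem [12], a family of $k$-subsets with pairwise intersections of size at least $s$ has at most $\binom{n-s}{k-s}$ members. Corollary 3 then shows that $s$-stars maximize $\sum_Td(T)^\gamma$ among these families. The case $\gamma=2$ of this question was studied by Brooks and Linz [13]. No priority is claimed for this consequence; the point is that it needs only the bound on the cardinality.

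## Appendix A. Proof of Lemma 4

Let $c=t/2$, and define
$$a=\frac{1-c}{c}\ln\frac1{1-c},\qquad b=\ln\frac\beta c=\ln\frac2{1+t},\qquad\kappa=\frac{1-t}{1-c}.$$
Since $t\ge\frac5{12}$, we have $c\ge\frac5{24}$ and $\kappa\le\frac{14}{19}<\frac34$.

**Step 1: two inequalities involving only $t$.** We show that
$$a+b\ge L,\qquad a\kappa\ge\tfrac{15}8\,b. \tag{A.1}$$

Let $H_{\rm b}$ be the binary entropy function in nats. Then $c(a+b-L)=u(t)$, where
$$u(t)=H_{\rm b}(t/2)-t\ln(1+1/t).$$
On $[\frac5{12},1]$,
$$u''(t)=\frac1{t(1+t)^2}-\frac1{t(2-t)}<0.$$
Also, $u(1)=0$ and $u(\frac5{12})>0.5117-0.5100>0$. This proves the first inequality.

The inequality $\ln v\le(v-1)/\sqrt v$ for $v\ge1$ gives $b\le(1-t)/\sqrt{2(1+t)}$. The power series of the logarithm gives $a\kappa\ge(1-t)(1+c/2+c^2/3)$. Therefore
$$\frac{a\kappa}b\ge\Bigl(1+\frac5{48}+\frac{25}{1728}\Bigr)\sqrt{\frac{17}6}>1.88>\frac{15}8 ,$$
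which is the second inequality.

As $\kappa<\frac34$, it follows from (A.1) that $a\ge\frac52b$, and hence
$$a\ge\tfrac57(a+b)\ge\tfrac57L. \tag{A.2}$$

**Step 2: an exact expression for $F(c)$.** For $z>\max\{1,v\}$, let
$$\omega_z(v)=\int_z^\infty\frac{dx}{x(x-1)(x-v)}.$$
Direct integration gives
$$\ln\frac z{z-v}=v\ln\frac z{z-1}+v(v-1)\,\omega_z(v). \tag{A.3}$$
The function $\omega=\sum_{j=1}^\ell\omega_{y+j}$ is positive and increasing. Summing (A.3) over $z=y+1,\dots,y+\ell$ yields
$$\ln\frac{B_\ell(y)}{B_\ell(y-v)}=vL+v(v-1)\,\omega(v),\qquad0\le v<y+1. \tag{A.4}$$

Write $\delta(1-c)=d$ and $\delta(c)=1+s$. Since $0<c<\beta<1-c$, we have $0<d<1$ and $0<s<y$. Put
$$U=(1-d)\,\omega(d),\qquad V=(1+s)\,\omega(1+s).$$
Taking $v=d$ and $v=1+s$ in (A.4) gives $\ln\frac1{1-c}=d(L-U)$ and $b=s(L+V)$. In particular, $0<U<L$, and
$$\frac{F(c)}c=\frac{1-c}c\,d+s-1=\frac a{L-U}+\frac b{L+V}-1. \tag{A.5}$$

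**Step 3: the contradiction.** Suppose that $F(c)\le0$. By (A.2),
$$\frac{1-c}c\,d=\frac a{L-U}\ge\frac57.$$
Hence $d\ge\frac5{19}\cdot\frac57>\frac16$ and, by (A.5), $s\le\frac27$.

As $\frac c{1-c}=1-\kappa$, equation (A.5) also gives $d\le(1-\kappa)(1-s)$. Using $1-\kappa\ge\kappa/3$, we get
$$\frac{1-d}{1+s}\ge\kappa\,\frac{1+s/3}{1+s}\ge\frac56\,\kappa .$$
Together with (A.1) and the monotonicity of $\omega$, this implies
$$\frac{aU}{bV}\ge\frac{25}{16}\cdot\frac{\omega(1/6)}{\omega(9/7)}. \tag{A.6}$$

The ratio $\omega_z(\frac97)/\omega_z(\frac16)$ is an average over $[z,\infty)$, with a fixed positive weight, of the decreasing function $\frac{x-1/6}{x-9/7}$. It therefore decreases with $z$. By (A.3),
$$\omega_{5/2}(\tfrac16)=\tfrac{36}5\bigl(\tfrac16\ln\tfrac53-\ln\tfrac{15}{14}\bigr)>0.116,$$
$$\omega_{5/2}(\tfrac97)=\tfrac{49}{18}\bigl(\ln\tfrac{35}{17}-\tfrac97\ln\tfrac53\bigr)<0.178 .$$
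Every $y+j$ is at least $\frac52$, so $\omega(\frac97)/\omega(\frac16)<\frac{178}{116}<\frac{25}{16}$. Thus $aU>bV$ by (A.6).

Finally, (A.5), the convexity of $x\mapsto1/x$ and (A.1) give
$$\frac{F(c)}c\ge\frac{a+b}L-1+\frac{aU-bV}{L^2}>0,$$
which is a contradiction. ∎

## Appendix B. Proof of Lemma 5

**Lemma B.1.** Let $0<z_1\le\dots\le z_N$, and suppose that $S=\sum_i1/z_i$ satisfies $z_1S\ge2$. If $0\le s\le z_1$ and $\prod_i(1-s/z_i)=1-w$, then $sS\ge w+w^2/4$.

*Proof.* Since $0\le w\le1$, the claim is clear if $sS\ge2$. Otherwise, let $\theta_i=2/(Sz_i)\in(0,1]$. Bernoulli's inequality gives $1-s/z_i\ge(1-sS/2)^{\theta_i}$. As $\sum_i\theta_i=2$, we get $1-w\ge(1-sS/2)^2$. Hence $sS\ge2(1-\sqrt{1-w})\ge w+w^2/4$. ∎

**Step 1: two harmonic sums.** Let
$$S_0=\sum_{j=1}^{\ell-1}\frac1{y+j},\qquad S_1=\sum_{j=0}^{\ell-1}\frac1{y+j},\qquad T(t)=\sum_{j=0}^3\frac t{4t+j}.$$
Since $\ell\ge4$ and $y\ge1$,
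$$(y+1)S_0\ge1+\tfrac23+\tfrac12>2,\qquad yS_1\ge1+\tfrac12+\tfrac13+\tfrac14>2. \tag{B.1}$$
We also have
$$\frac\ell{\ell-1}S_0\le L,\qquad tS_1\le T(t). \tag{B.2}$$

The inequalities (B.2) are instances of the monotonicity of Riemann averages of convex functions [14]. To verify them, let $g(x)=1/(t+x)$. By convexity, for $1\le j\le N-1$,
$$g\Bigl(\frac jN\Bigr)\le\frac{N-j}N\,g\Bigl(\frac j{N+1}\Bigr)+\frac jN\,g\Bigl(\frac{j+1}{N+1}\Bigr).$$
Summing shows that $\frac1{N-1}\sum_{j=1}^{N-1}g(j/N)$ is nondecreasing in $N$. Its limit is $\int_0^1g=L$, and its value at $N=\ell$ is $\frac{\ell}{\ell-1}S_0$.

Since $g$ is also decreasing and $\frac j{N+1}\ge\frac{j(N-1)}{N^2}$, for $0\le j\le N$ we have
$$g\Bigl(\frac j{N+1}\Bigr)\le\frac jN\,g\Bigl(\frac{j-1}N\Bigr)+\frac{N-j}N\,g\Bigl(\frac jN\Bigr),$$
where terms with a zero coefficient are omitted. Summing shows that $\frac1N\sum_{j=0}^{N-1}g(j/N)$ is nonincreasing in $N$. Comparing $N=\ell$ with $N=4$ gives the second inequality in (B.2).

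**Step 2: a lower bound on $G$.** Let
$$w_0=(1+t)r-t,\qquad w_i=1-c_i/\beta\quad(i=1,2).$$
The hypotheses give
$$0<w_0\le\min\{t^2,4c_1c_2\},\qquad1-t\le w_1+w_2<1, \tag{B.3}$$
and $1-r=(1-\beta)(1-w_0)$. Define $s_0=y-Y_{\ell-1}((1-r)M)$ and $s_i=\delta(c_i)-1$ for $i=1,2$. The definition of $G$ becomes
$$G(c_1,c_2)=-w_0+(1-r)\frac{\ell-1}\ell s_0+c_1s_1+c_2s_2. \tag{B.4}$$

By Lemma 1a, we have $0\le s_0\le y+1$, $0\le s_i\le y$, and
$$\prod_{j=1}^{\ell-1}\Bigl(1-\frac{s_0}{y+j}\Bigr)=1-w_0,\qquad\prod_{j=0}^{\ell-1}\Bigl(1-\frac{s_i}{y+j}\Bigr)=1-w_i\quad(i=1,2).$$
Lemma B.1 applies to these products by (B.1). Using (B.2) and $w_0\le\frac{25}{144}$, the first product gives
$$(1-r)\frac{\ell-1}\ell s_0\ge\frac{w_0(1-w_0)(1+w_0/4)}{(1+t)L}\ge\frac{0.862\,w_0}{(1+t)L}. \tag{B.5}$$

Next, from (B.3), $r\le t$ and $r-\beta=w_0/(1+t)$,
$$c_1w_1+c_2w_2=\frac{2c_1c_2-r(r-\beta)}\beta\ge\frac{1-t}{2t}\,w_0 .$$
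Moreover, $c_2w_2-c_1w_1=\beta(w_2-w_1)(1-w_1-w_2)$ has the sign of $w_2-w_1$. Chebyshev's sum inequality and (B.3) therefore give
$$c_1w_1^2+c_2w_2^2\ge\frac{1-t}2\,(c_1w_1+c_2w_2).$$
Lemma B.1 and (B.2) now imply
$$c_1s_1+c_2s_2\ge\frac{(1-t)w_0}{2tS_1}\Bigl(1+\frac{1-t}8\Bigr)\ge\frac{(1-t)(9-t)}{16\,T(t)}\,w_0. \tag{B.6}$$

Combining (B.4)–(B.6) yields $G(c_1,c_2)\ge w_0\bigl(\Theta_1(t)+\Theta_2(t)-1\bigr)$, where
$$\Theta_1(t)=\frac{(1-t)(9-t)}{16\,T(t)},\qquad\Theta_2(t)=\frac{0.862}{(1+t)\ln(1+1/t)}.$$

**Step 3: positivity.** The function $\Theta_1$ is decreasing on $(0,1)$, because $T$ is increasing. The function $\Theta_2$ is positive and increasing, because its denominator has derivative $\ln(1+1/t)-1/t<0$. The following values are rounded down.

| $t$ | $1/6$ | $1/3$ | $2/5$ | $5/12$ |
|---|---|---|---|---|
| $\Theta_1(t)$ | $1.004$ | $0.633$ | $0.535$ | $0.513$ |
| $\Theta_2(t)$ | $0.379$ | $0.466$ | $0.491$ | $0.497$ |

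On $(0,\frac16]$ we have $\Theta_1>1$. On each of $[\frac16,\frac13]$, $[\frac13,\frac25]$ and $[\frac25,\frac5{12}]$, bound $\Theta_1$ by its value at the right endpoint and $\Theta_2$ by its value at the left endpoint. The resulting lower bounds on $\Theta_1+\Theta_2$ are $1.012$, $1.001$ and $1.004$. Hence $G(c_1,c_2)>0$. ∎
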